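# Safe Control with Near-Minimal Regret from Local Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear controller that minimizes dynamic regret under hard constraints can be computed by semidefinite programming, but the program couples all time steps and subsystems and needs the whole model in advance. We replace it with independent programs on windows of size $L$. We consider time-varying linear systems with uniformly bounded data, separable and uniformly positive definite costs, and separable bounded polytopic constraints. We assume that some linear policy meets the constraints with relative margin $\delta$. For a single system and $L$ above a constant multiple of $1/\delta$, the resulting controller is safe, and its regret is within $O(1/(\delta^2L))$ of the optimum over safe linear policies, for every finite or infinite horizon. For networks on a $d$-dimensional lattice and large $L$, the gap to the centralized optimum is $O(\delta^{-2(d+1)}L^{-1}\log L)$, uniformly in the network size. At fixed accuracy, the synthesis work is therefore linear in the horizon and in the number of nodes. For single systems and small $\delta$, we prove matching lower bounds for linear policies. Safety can require a model preview of order $1/\delta$, and a preview $L\ge1/\delta$ can force an excess regret of order $1/(\delta^2L)$.

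## 1. Introduction

The $\mathcal H_2$ and $\mathcal H_\infty$ criteria each fit a controller to one description of the disturbance. Dynamic regret instead compares the controller, disturbance by disturbance, with a clairvoyant one that knows the future. Without constraints, regret-optimal controllers follow from Riccati recursions and Nehari problems (Goel and Hassibi, 2020; Sabag et al., 2021), and long horizons pose no difficulty.

Hard constraints change this picture. Martin et al. (2022, Theorem 3) proved that the best safe linear policy over a finite horizon $T$ solves a semidefinite program (SDP). Related programs cover pointwise disturbance bounds and weighted regret (Didier et al., 2022; Didier and Zeilinger, 2022). In all of them, the number of variables is quadratic in the horizon and in the number of subsystems. Moreover, the first control gain depends on the model at the last time step.

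Several works address these obstacles. For time-invariant systems, Martin et al. (2023) obtain safety, stability and bounded infinite-horizon regret with a receding horizon scheme. Its guaranteed level is at least that of an auxiliary $\mathcal H_\infty$ controller. Mixed $\ell_1/\mathcal H_\infty$ theory gives convergent finite-dimensional approximations, also for time-invariant systems (Sznaier and Bu, 1998). For robust predictive control, Leeman et al. (2024) reach a cost per iteration that is quadratic in the horizon. Essick et al. (2014) study finite model preview for unconstrained switched systems.

On networks, locality can be imposed together with robust constraints (Chen and Anderson, 2019; Amo Alonso et al., 2021). For the unconstrained linear quadratic regulator, its cost has been bounded uniformly in the network size (Shin et al., 2022; Zhou and Matias, 2026). Those bounds rest on decay of the optimal solution, and Shin et al. leave the constrained case open. We know of no earlier method that approaches the optimal safe regret from local model data at a rate independent of the horizon and the network size.

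In this paper, we give such a method (Theorem 5). It solves one small SDP per space-time window and averages nested restrictions of the solutions. The controller satisfies the constraints exactly, has finite memory and communication range, and applies to infinite horizons. No decay of the optimal safe controller is assumed. For a single system, the loss is optimal in both the preview and the safety margin, up to constant factors, when the margin is small (Theorem 7).

We keep the policy class, benchmark and regret criterion of Martin et al. (2022). Their SDP is exact and accepts arbitrary dense data. Our guarantee is approximate, and it needs separable, uniformly bounded data, positive definite costs and a safety margin.

## 2. Problem Statement and Preliminaries

Subsystems occupy a finite set $V\subset\mathbb Z^d$ and evolve over a horizon $T\in\mathbb N\cup\{\infty\}$. The case $d=0$ is a single system with no spatial structure. A *site* is a pair $a=(t,i)$ with $0\le t<T$ and $i\in V$. Distances in $\mathbb Z^{1+d}$ are measured in the maximum norm. The *parents* of $(t,i)$ are the sites $(t-1,i')$ with $|i-i'|_\infty\le1$. The dynamics are

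$$
x_a=\sum_{b\text{ parent of }a}(A_{ab}x_b+B_{ab}u_b)+w_a. \tag{1}
$$

At time zero the sum is empty, so $w_a$ is the initial state.

Let $z_a=(x_a,u_a)$, and let bold letters denote stacked signals. We write (1) as $\mathbf x=\mathcal M\mathbf z+\mathbf w$ and set $\mathcal D\mathbf z=\mathbf x-\mathcal M\mathbf z$. We use $|\cdot|$ for the Euclidean norm at one site, $\mathbb B$ for its unit ball, and $\|\cdot\|$ for the $\ell_2$ norm and its induced norm.

A *policy* is a causal linear feedback

$$
u_t=\sum_{k=0}^tK_{t,k}x_k, \tag{2}
$$

where $x_t$ and $u_t$ collect all nodes. Policies may therefore be centralized. The cost is $\mathbf z^\top\mathcal C\mathbf z$, where $\mathcal C$ is block diagonal with blocks $C_a=\operatorname{blkdiag}(Q_a,R_a)$. The regret of a policy is

$$
\operatorname{regret}(\mathbf K)=\sup_{\|\mathbf w\|\le1}\Big(\operatorname{cost}(\mathbf w,\mathbf u)-\inf_{\mathbf u'}\operatorname{cost}(\mathbf w,\mathbf u')\Big). \tag{3}
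$$

Given polytopes $\mathbb W_a$ and $\mathbb S_a$, let $\mathbb W=\prod_a\mathbb W_a$ and $\mathbb S=\prod_a\mathbb S_a$. A policy is *$\rho$-safe* if

$$
\mathbf z\in\rho\,\mathbb S\qquad\text{for all }\mathbf w\in\mathbb W,
$$

and *safe* if it is $1$-safe. Let $\lambda^\star$ be the infimum of (3) over safe policies. For finite $T$, this is the value of the SDP of Martin et al. (2022, Theorem 3).

**Assumption 1.** For a known $\kappa\ge1$ and all sites,

$$
\|[A_{ab}\ \ B_{ab}]\|\le\kappa,\qquad \kappa^{-1}I\preceq C_a\preceq\kappa I,\qquad \kappa^{-1}\mathbb B\subseteq\mathbb W_a,\qquad 0\in\mathbb S_a\subseteq\kappa\mathbb B.
$$

**Assumption 2.** A $(1-\delta)$-safe policy exists for some $\delta\in(0,1)$.

The policy in Assumption 2 need not be known, local or of finite memory. Assumption 1 is in force throughout. The constants implicit in $\lesssim$ and $O(\cdot)$ depend only on $\kappa$ and $d$.

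### 2.1 System Level Synthesis

A block matrix $\Phi$ is *causal* if $\Phi_{ab}=0$ whenever $b$ is later than $a$. It is *strictly causal* if this also holds at equal times. It has *range* $r$ if $\Phi_{ab}=0$ at distances greater than $r$.

We use the system level parametrization (Anderson et al., 2019, Theorem 2.1): the maps $\mathbf z=\Phi\mathbf w$ generated by policies (2) are exactly the causal solutions of

$$
\mathcal D\Phi=I. \tag{4}
$$

We call these maps *achievable*. The policy is $\mathbf K=\Phi_u\Phi_x^{-1}$, where $\Phi_x$ and $\Phi_u$ are the state and input rows. Causal matrices have finitely many nonzero blocks in each row, so the statement also holds for $T=\infty$. We identify a policy with its response.

## 3. Proposed Methodology

We first show how to combine window responses while retaining safety. We then approximate the clairvoyant controller from local data, and finally bound the regret of the combination.

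### 3.1 Averaging over Nested Windows

Fix an integer $L\ge1$. For $j=(t_j,i_j)\in\mathbb Z^{1+d}$, define the *level* of a lattice point by

$$
\ell_j(t,i)=\begin{cases}t-t_j+|i-i_j|_\infty,&t\ge t_j,\\ \infty,&t<t_j.\end{cases}
$$

The pyramid $P_{j,k}=\{a\in\mathbb Z^{1+d}:\ell_j(a)<k\}$ has $v_k=\sum_{r=0}^{k-1}(2r+1)^d$ points. For $d=0$, it is an interval of $k$ time steps.

Let $\Pi_{j,k}$ be the coordinate projection onto the sites in $P_{j,k}$, and let $\Pi_j=\Pi_{j,L}$. Sums over $(j,k)$ run over $j\in\mathbb Z^{1+d}$ and $1\le k\le L$. Each site belongs to $P_{j,k}$ for exactly $v_k$ values of $j$. Hence

$$
q\sum_{j,k}\Pi_{j,k}=I,\qquad q=\frac1{v_1+\dots+v_L}. \tag{5}
$$

Since $k^{d+1}/(d+1)\le v_k\le2^dk^{d+1}$, we have $q\lesssim L^{-d-2}$ and

$$
\varepsilon:=2\cdot3^d\kappa^3q\,v_{L+2}\lesssim 1/L. \tag{6}
$$

A *window response* is a causal matrix $\Phi^j=\Pi_j\Phi^j\Pi_j$ with $\Pi_j\mathcal D\Phi^j=\Pi_j$. It is $\rho$-safe if $\Phi^j\mathbb W\subseteq\rho\mathbb S$. Given one window response for each $j$, define

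$$
X_{j,k}=\Pi_{j,k}\Phi^j\Pi_{j,k},\qquad \Psi=q\sum_{j,k}X_{j,k}, \tag{7}
$$

and use the controller

$$
\hat{\mathbf w}=\mathbf x-(\Psi_x-I)\hat{\mathbf w},\qquad \mathbf u=\Psi_u\hat{\mathbf w}. \tag{8}
$$

The window responses need not agree where they overlap. Averaging staggered finite-horizon solutions is familiar from online optimization (Lin et al., 2012), and the weights in (7) are related to Fejér summation. The use of (8) with an inexact response is due to Matni et al. (2017).

**Lemma 1.** *If $\Phi$ is achievable and $\rho$-safe, then $\Pi_j\Phi\Pi_j$ is a $\rho$-safe window response. For any window responses, (8) is a policy, and its closed-loop response is $\Psi(I-E)^{-1}$, where*

$$
E=q\sum_{j,k}E_{j,k},\qquad E_{j,k}=(I-\Pi_{j,k})\mathcal MX_{j,k}. \tag{9}
$$

**Proof.** A parent of a site in $P_{j,k}$ either lies in $P_{j,k}$ or precedes time $t_j$. For causal $\Phi$, the rows of $\Phi\Pi_{j,k}$ before time $t_j$ vanish. Therefore

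$$
\Pi_{j,k}\mathcal D\,\Pi_{j,k}\Phi\Pi_{j,k}=\Pi_{j,k}\mathcal D\Phi\,\Pi_{j,k}. \tag{10}
$$

Taking $k=L$ shows that restrictions of achievable responses are window responses. They inherit $\rho$-safety because every $\mathbb W_a$ and $\mathbb S_a$ contains zero.

Applied to $\Phi^j$, identity (10) gives $\Pi_{j,k}\mathcal DX_{j,k}=\Pi_{j,k}$. The rows of $X_{j,k}$ outside $P_{j,k}$ vanish, so $\mathcal DX_{j,k}=\Pi_{j,k}-E_{j,k}$. By (5), $\mathcal D\Psi=I-E$.

Both $E$ and $\Psi_x-I=\mathcal M\Psi-E$ are strictly causal, so (8) is a well-defined policy. In closed loop, $\mathbf z=\Psi\hat{\mathbf w}$ and $\mathbf w=\mathcal D\mathbf z=(I-E)\hat{\mathbf w}$. ∎

The residual $E_{j,k}$ involves only the boundary of $P_{j,k}$. Indeed, if $a\notin P_{j,k}$ has a parent $b\in P_{j,k}$, then $k\le\ell_j(a)\le\ell_j(b)+2\le k+1$. Thus

$$
\ell_j(a)\in\{k,k+1\},\qquad \ell_j(b)\in\{k-2,k-1\}. \tag{11}
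$$

In particular, at most $2v_{L+2}$ terms of (9) contribute to any block row of $E$.

**Lemma 2.** *Suppose that $\varepsilon\le1/2$ and that all window responses are $\rho$-safe, with $\rho\le1$. Then $\Phi=\Psi(I-E)^{-1}$ is $\rho/(1-\varepsilon)$-safe, and*

$$
\|\Phi\|\lesssim L^{(d+1)/2},\qquad \|\Phi_{ab}\|\le4\kappa^2\,2^{-|a-b|_\infty/(2L)}. \tag{12}
$$

**Proof.** Let $\mathbf w\in\mathbb W$. Then $X_{j,k}\mathbf w\in\rho\mathbb S\subseteq\mathbb S$. By (5), $(\Psi\mathbf w)_a$ is an average of points of $\rho\mathbb S_a$, so $\Psi\mathbb W\subseteq\rho\mathbb S$.

Each site has at most $3^d$ parents, which gives $|(E_{j,k}\mathbf w)_a|\le3^d\kappa^2$. The count following (11) yields $|(E\mathbf w)_a|\le\varepsilon/\kappa$. Hence $E\mathbb W\subseteq\varepsilon\mathbb W$.

The series $(I-E)^{-1}\mathbf w=\sum_{r\ge0}E^r\mathbf w$ is finite at each site. By convexity, it lies in $(1-\varepsilon)^{-1}\mathbb W$. This proves the safety claim.

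The set $\mathbb W$ contains every signal with $\sup_a|w_a|\le1/\kappa$. The estimates above therefore show that $\Psi E^r$ has gain at most $\kappa^22^{-r}$ in the norm $\sup_a|w_a|$. Its range is at most $2(r+1)L$, so

$$
|(\Psi E^r\mathbf w)_a|^2\le\kappa^44^{-r}\sum_{b:\,|a-b|_\infty\le2(r+1)L}|w_b|^2.
$$

Summing over $a$ gives $\|\Psi E^r\|\le\kappa^22^{-r}(4(r+1)L+1)^{(d+1)/2}$. Summing over $r$ proves the first bound in (12). The second holds because only terms with $2(r+1)L\ge|a-b|_\infty$ contribute to $\Phi_{ab}$. ∎

### 3.2 A Local Approximation of the Clairvoyant Controller

Let $G=\mathcal D\mathcal C^{-1}\mathcal D^\top$ and $\beta=\kappa(1+3^d\kappa)^2$. Since $\|\mathcal M\|\le3^d\kappa$, we have $G\preceq\beta I$. Define

$$
F_r=\beta^{-1}\mathcal C^{-1}\mathcal D^\top(I-G/\beta)^r,\qquad F=\sum_{r=0}^{L-1}F_r. \tag{13}
$$

The matrix $F_r$ has range $2r+1$, and row $a$ of $F$ depends only on data at distance less than $2L$ from $a$.

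Identity (14) below is classical (Hassibi et al., 1999; Sabag et al., 2021). Polynomial approximation of banded inverses goes back to Demko et al. (1984). Here, Lemma 2 supplies the required conditioning from safety alone.

**Lemma 3.** *Suppose that a safe policy exists. Then $\Phi^{nc}=\mathcal C^{-1}\mathcal D^\top G^{-1}$ is well defined, $\|\Phi^{nc}\|\lesssim1$, and every achievable $\Phi$ satisfies*

$$
\operatorname{regret}(\Phi)=\|\mathcal C^{1/2}(\Phi-\Phi^{nc})\|^2. \tag{14}
$$

*Moreover,*

$$
\|F-\Phi^{nc}\|\lesssim\frac1L,\qquad \Big\|q\sum_{j,k}\Pi_{j,k}F\,\Pi_{j,k}-\Phi^{nc}\Big\|\lesssim\frac1L. \tag{15}
$$

**Proof.** By (6), some window size $L_0\lesssim1$ has $\varepsilon\le1/2$. Apply Lemmas 1 and 2, with this size, to the restrictions of a safe policy. We obtain $\Phi_0$ with $\mathcal D\Phi_0=I$ and $\|\Phi_0\|\lesssim1$.

Consequently $\|\mathbf p\|\le\|\Phi_0\|\|\mathcal D^\top\mathbf p\|$ for all $\mathbf p\in\ell_2$, so $G\succeq(\kappa\|\Phi_0\|^2)^{-1}I$. It follows that $\Phi^{nc}=\sum_{r\ge0}F_r$ and $\|F_r\|\lesssim\vartheta^r$, where $\vartheta<1$ depends only on $\kappa$ and $d$. This proves $\|\Phi^{nc}\|\lesssim1$ and the first bound in (15).

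If $\mathbf z\in\ell_2$ and $\mathcal D\mathbf z=\mathbf w$, then $\mathbf z-\Phi^{nc}\mathbf w\in\ker\mathcal D$. This vector is orthogonal to $\mathcal C\Phi^{nc}\mathbf w$, which lies in the range of $\mathcal D^\top$. Thus

$$
\|\mathcal C^{1/2}\mathbf z\|^2=\|\mathcal C^{1/2}\Phi^{nc}\mathbf w\|^2+\|\mathcal C^{1/2}(\mathbf z-\Phi^{nc}\mathbf w)\|^2.
$$

Trajectories outside $\ell_2$ have infinite cost, and (14) follows.

For the remaining bound, the $(a,b)$ block of $F_r-q\sum_{j,k}\Pi_{j,k}F_r\Pi_{j,k}$ equals $\chi(a-b)(F_r)_{ab}$, where

$$
\chi(a-b)=q\,\#\{(j,k):a\in P_{j,k},\ b\notin P_{j,k}\}.
$$

In each coordinate direction, a pyramid meets at most $(2L)^d$ lattice lines, and it meets each in an interval. Hence $\chi(e)\le qL(2L)^d\lesssim1/L$ for every signed unit vector $e$. A pyramid that contains $a$ but not $b$ is exited by any lattice path from $a$ to $b$. Therefore $\chi(a-b)\lesssim|a-b|_1/L$.

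Finally, $F_r$ has at most $(4r+3)^{d+1}$ nonzero block diagonals, each of norm at most $\|F_r\|$. Its averaging error is thus $O((r+1)^{d+2}\vartheta^r/L)$. Summing over $r$ and using the first bound in (15) completes the proof. ∎

### 3.3 The Safe Near-Optimal Controller

Set $\omega_L=1$ if $d=0$, and $\omega_L=1+\lceil\log_2L\rceil$ if $d\ge1$.

The next estimate is the reason for nesting the windows. With full windows only, the same argument would bound $\|E\|$ at order $L^{-1/2}$. With nested windows, the $L$ boundary residuals of one window response share a single energy bound.

**Lemma 4.** *There is a constant $c_1=c_1(\kappa,d)$ with the following property. Suppose that a safe policy exists, that*

$$
\|\mathcal C^{1/2}(\Phi^j-\Pi_jF\Pi_j)\|\le\gamma\quad\text{for all }j,
$$

*and that $L\ge c_1\omega_L(1+\gamma)$. Then the regret of (8) is at most $\gamma^2+c_1\omega_L(1+\gamma)^3/L$.*

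**Proof.** We first bound $\Psi-\Phi^{nc}$. The projections commute with $\mathcal C$. Jensen's inequality at each site and (5) give

$$
\Big\|q\sum_{j,k}\Pi_{j,k}\mathcal C^{1/2}(\Phi^j-F)\Pi_{j,k}\mathbf w\Big\|^2\le q\sum_{j,k}\gamma^2\|\Pi_{j,k}\mathbf w\|^2=\gamma^2\|\mathbf w\|^2.
$$

Together with (15), this yields

$$
\|\mathcal C^{1/2}(\Psi-\Phi^{nc})\|\le\gamma+O(1/L). \tag{16}
$$

We next bound $E$. Let $g=\sup_j\|\Phi^j\|$, so that $g\lesssim1+\gamma$. Fix $j$, let $\Lambda_l$ project onto level $l$, and put $\Lambda_{-1}=0$. By (11),

$$
E_{j,k}=(I-\Pi_{j,k})\mathcal M(\Lambda_{k-1}+\Lambda_{k-2})\Phi^j\Pi_{j,k}.
$$

Define $U_s=\sum_{k=1}^L\Lambda_{k-s}\Phi^j\Pi_{j,k}$ for $s=1,2$. Distinct levels are orthogonal, so

$$
\sum_k\|E_{j,k}\mathbf w\|^2\le\|\mathcal M\|^2\big(\|U_1\Pi_j\mathbf w\|^2+\|U_2\Pi_j\mathbf w\|^2\big).
$$

The matrix $U_1$ is the lower triangular part of $\Phi^j$ with respect to its $L$ levels. If $d=0$, levels are time steps, and causality gives $U_1=\Phi^j$.

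For $d\ge1$, we use the standard dyadic bound on triangular truncation (cf. Kwapień and Pełczyński, 1970). Split the levels into two halves. The lower left block has norm at most $g$, and the remainder is block diagonal with two smaller triangular parts. Induction gives $\|U_1\|\le(1+\lceil\log_2L\rceil)g$.

In both cases, $\|U_1\|\le\omega_Lg$. The matrix $U_2$ equals $\Pi_{j,L-1}U_1$ plus the first block superdiagonal of $\Phi^j$, so $\|U_2\|\le(\omega_L+1)g$.

At most $2v_{L+2}$ terms contribute to each row of $E$. The Cauchy–Schwarz inequality gives

$$
\|E\mathbf w\|^2\le2q^2v_{L+2}\sum_{j,k}\|E_{j,k}\mathbf w\|^2\lesssim q^2v_{L+2}v_L\,\omega_L^2g^2\|\mathbf w\|^2.
$$

Thus $\|E\|\lesssim\tau$, where $\tau=\omega_L(1+\gamma)/L$. For $c_1$ large enough, $\tau\le1$ and $\|E\|\le1/2$. We now use the identity

$$
\Psi(I-E)^{-1}-\Phi^{nc}=(\Psi-\Phi^{nc}+\Phi^{nc}E)(I-E)^{-1}.
$$

By (14) and (16), the square root of the regret is at most

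$$
(\gamma+O(\tau))(1+O(\tau))\le\gamma+O((1+\gamma)\tau).
$$

Squaring proves the claim. ∎

It remains to choose the window responses. For each $P_{j,L}$ that contains a site, write the products of the sets $\mathbb S_a$ and $\mathbb W_a$ over its sites as $\{\mathcal H^j\mathbf z\le\mathbf h^j\}$ and $\{\mathcal H_w^j\mathbf w\le\mathbf h_w^j\}$. Let $\mathcal C^j$, $\mathcal D^j$ and $F^j$ be the submatrices on those sites. We solve

$$
\begin{aligned}
\lambda_j=\min_{\Phi^j,Y,\lambda}\quad&\lambda\\
\text{subject to}\quad&\mathcal D^j\Phi^j=I,\qquad \Phi^j\text{ causal},\\
&\mathcal H^j\Phi^j=Y\mathcal H_w^j,\qquad Y\mathbf h_w^j\le(1-\varepsilon)\mathbf h^j,\qquad Y\ge0\text{ entrywise},\\
&\begin{bmatrix}I&(\mathcal C^j)^{1/2}(\Phi^j-F^j)\\(\Phi^j-F^j)^\top(\mathcal C^j)^{1/2}&\lambda I\end{bmatrix}\succeq0.
\end{aligned}\tag{17}
$$

As in Martin et al. (2022), linear programming duality makes the constraints involving $Y$ equivalent to robust constraint satisfaction, here $(1-\varepsilon)$-safety. The last constraint says that $\|(\mathcal C^j)^{1/2}(\Phi^j-F^j)\|^2\le\lambda$. We break ties by a fixed rule and extend each minimizer by zero.

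**Theorem 5.** *Let Assumptions 1 and 2 hold, with $T$ finite or infinite. There is a constant $c=c(\kappa,d)$ such that, whenever $L\ge c\,\omega_L\delta^{-(d+1)}$, all programs (17) have minimizers. The resulting controller $\mathbf K_L$ in (8) has the following properties.*

1. *It is safe, and its closed-loop response satisfies (12).*

2. *With $\bar\lambda=\sup_j\lambda_j$ and $\Delta=c\,\omega_L\delta^{-2(d+1)}/L$,*

$$
\bar\lambda-\Delta\le\lambda^\star\le\operatorname{regret}(\mathbf K_L)\le\bar\lambda+\Delta. \tag{18}
$$

3. *At site $a$, recursion (8) uses only $x_a$ and values of $\hat{\mathbf w}$ from the last $L$ time steps within distance $2L$. Its coefficients depend only on problem data within distance $4L$ of $a$.*

*In particular, for a single system and $L\ge c/\delta$,*

$$
\operatorname{regret}(\mathbf K_L)\le\lambda^\star+\frac{2c}{\delta^2L}.
$$

**Proof.** Put $\Gamma=\delta^{-(d+1)}$. We first construct a strictly safe policy of bounded regret. By (6), some window size $L_\delta\lesssim1/\delta$ has $\varepsilon\le\delta/2$. Apply Lemmas 1 and 2, with this size, to the policy of Assumption 2. Since $(1-\delta)/(1-\delta/2)\le1-\delta/2$, we obtain a $(1-\delta/2)$-safe response $\Phi^s$ with

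$$
\lambda^\star\le\operatorname{regret}(\Phi^s)\le\kappa\|\Phi^s\|^2\lesssim\Gamma.
$$

Now return to window size $L$. For $c$ large enough, $\alpha=2\varepsilon/\delta\le1$. Choose a safe $\Phi$ with regret at most $\lambda^\star+1/L$, and let $\Phi'=(1-\alpha)\Phi+\alpha\Phi^s$. This response is achievable and $(1-\varepsilon)$-safe. By convexity of (14),

$$
\operatorname{regret}(\Phi')\le\lambda^\star+O\Big(\frac{\Gamma}{\delta L}\Big)\lesssim\Gamma.
$$

By Lemma 1, the restrictions of $\Phi'$ are feasible in (17). The feasible window responses form a compact set, since $\mathbb S_a$ is bounded and $\mathbb W_a$ contains a ball. Minimizers therefore exist.

Restriction does not increase operator norms. Hence (14) and (15) give $\sqrt{\lambda_j}\le\sqrt{\operatorname{regret}(\Phi')}+O(1/L)$, and so

$$
\bar\lambda\le\lambda^\star+O\Big(\frac{\Gamma}{\delta L}\Big)\lesssim\Gamma. \tag{19}
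$$

Lemma 2 with $\rho=1-\varepsilon$ proves the first property. In particular, $\lambda^\star\le\operatorname{regret}(\mathbf K_L)$. For $c$ large enough, Lemma 4 applies with $\gamma^2=\bar\lambda$ and yields

$$
\operatorname{regret}(\mathbf K_L)\le\bar\lambda+O(\omega_L\Gamma^{3/2}/L). \tag{20}
$$

Since $\Gamma/\delta\le\Gamma^2$ and $\Gamma^{3/2}\le\Gamma^2$, inequalities (19) and (20) prove (18).

Finally, row $a$ of $\Psi$ involves only windows containing $a$. These span $L$ time steps and have diameter less than $2L$. By (13), each program uses only data within distance $2L$ of its window. This proves the third property. ∎

**Corollary 6.** *Let Assumptions 1 and 2 hold, fix $\kappa$ and $d$, and suppose that the dimensions and the number of inequalities per site are bounded. Let $\xi\in(0,1]$.*

*For finite $T$, a safe policy with regret at most $\lambda^\star+\xi$ is obtained from at most $T|V|\operatorname{poly}(1/\delta,1/\xi)$ independent SDPs, each of size $\operatorname{poly}(1/\delta,1/\xi)$. For $d=0$, it suffices to solve $T+L-1$ programs of horizon at most $L=O(1/(\delta^2\xi))$.*

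*For $T=\infty$ and time-invariant data, finitely many such programs suffice.*

**Proof.** Take the smallest $L$ allowed by Theorem 5 for which $2\Delta\le\xi$. Each window contains at most $v_L$ sites, and each site lies in $v_L$ windows. For $d=0$, the nonempty windows are those with $-L<t_j<T$. For time-invariant data and $T=\infty$, programs with the same $i_j$ and $t_j\ge2L$ coincide up to a time shift. ∎

**Remark.** Without a margin, an approximate guarantee remains. Suppose only that $\lambda^\star<\infty$, and omit the factor $1-\varepsilon$ in (17). Then $\sqrt{\lambda_j}\le\sqrt{\lambda^\star}+O(1/L)$. Once $L$ exceeds a constant multiple of $\omega_L\sqrt{1+\lambda^\star}$, Lemmas 2 and 4 give a $(1+O(1/L))$-safe controller with regret at most $\lambda^\star+O(\omega_L(1+\lambda^\star)^{3/2}/L)$.

## 4. Limits of Finite Model Preview

We now take $d=0$. A *design with preview $L$* assigns a policy (2) to each instance so that the gains at time $t$ depend only on $T$, $\kappa$, $\delta$ and the data up to time $t+L$. Its memory and computation are unrestricted. The design in Theorem 5 has preview $4L$.

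**Theorem 7.** *Let $0<\delta\le10^{-5}$. In each case below, there are two instances with at most three states and two inputs that satisfy Assumptions 1 and 2 with $\kappa=18$.*

1. *If $L\le1/(40\delta)$, no design with preview $L$ is safe on both instances.*

2. *If $L\ge1/\delta$, every design with preview $L$ that is safe on both has, on at least one of them,*

$$
\operatorname{regret}(\mathbf K)\ge\lambda^\star+\frac{10^{-6}}{\delta^2L}.
$$

**Proof.** All instances have identity cost matrices and require every state and input coordinate to lie in $[-8,8]$. Assumption 1 will then hold by inspection. The two instances in each pair differ only in the constraint at the last time step.

We use one elementary fact. Let $f$ and $g$ be linear forms on a centered box with half-widths $r_k$. For a set $I$ of coordinates, put $\|f\|_I=\sum_{k\in I}r_k|f_k|$. This is the maximum of $|f|$ over disturbances supported on $I$. If $I$ and $J$ are disjoint, then

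$$
\max(|f|+|g|)\ge\tfrac12\sum_kr_k\big(|f_k+g_k|+|f_k-g_k|\big)\ge\|f\|_I+\|g\|_J. \tag{21}
$$

*Part 1.* Let $N=\lfloor1/(13\delta)\rfloor$, $\mu=5/(4N)$ and $T=N+1$. Then $L<2N/5$. Consider

$$
x_{t+1}=x_t+u_t+w_{t+1}\in\mathbb R^2,
$$

with $\mathbb W_0=[-2,2]^2$ and $\mathbb W_t=[-1,1]^2$ for $t\ge1$. Impose

$$
|u_t^1|\le1+\mu,\qquad |u_t^2|\le1+\mu,\qquad |u_t^1|+|u_t^2|\le2+\mu.
$$

Instance $i\in\{1,2\}$ also requires $|x_N^i|\le9/8$.

To verify the margin, start from $u_0=-w_0/2$ and $u_t=-w_t$ for $t\ge1$. Add $-w_0^i/(2N)$ to $u_t^i$ at every step. Then $x_N^i=w_N^i$, and all state coordinates stay in $[-2,2]$. The smallest relative slack is $1/(8N+5)\ge\delta$.

For a safe policy, let $I_i$ collect the $i$th disturbance coordinates at all times, and put $\sigma_t^i=\|x_t^i\|_{I_i}$. Causality gives

$$
\sigma_0^i=2,\qquad \sigma_{t+1}^i\ge\sigma_t^i+1-\|u_t^i\|_{I_i}.
$$

Each $\sigma_t^i$ therefore falls by at most $\mu$ per step. By (21), so does their sum.

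Suppose that a design is safe on both instances. The values $\sigma_{N-L}^i$ are the same in both, and one of them is at least $2-(N-L)\mu/2$. In the corresponding instance,

$$
\sigma_N^i\ge2-(N+L)\mu/2>9/8.
$$

This contradicts safety.

*Part 2: the instances.* Let $N$ be the largest even integer not exceeding $1/(17\delta)$. Then $L\ge N\ge1/(18\delta)>5000$. Put

$$
\mu=\frac1{8N},\qquad M=\max\{24,\lceil L/N\rceil\},\qquad T=2MN+1.
$$

The times before $2MN$ form $2M$ periods of length $N$. The state is $(s,y^1,y^2)$, the input is $(p,v)$, and the disturbance is $(w^0,w^1,w^2)\in[-1,1]^3$. With $s_0=w_0^0$, the dynamics are

$$
s_{t+1}=s_t+p_t+w_{t+1}^0,\qquad
y_t^i=\begin{cases}w_t^i,&N\mid t,\\v_{t-1}+w_t^i,&N\nmid t.\end{cases}
$$

For $t<2MN$ and $i=1,2$, impose

$$
\begin{aligned}
&|v_t-y_t^1|\le\tfrac12,&&|p_t|\le1+\mu&&\text{if }N\mid t,\\
&|v_t-y_t^i|\le1+\tfrac1N,&&|p_t|+|v_t-y_t^i|\le2+\mu&&\text{if }N\nmid t.
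\end{aligned}\tag{22}
$$

This is the *loose* instance. The *tight* instance also requires $|s_{2MN}|\le2$. In each period, $v$ must react to a disturbance, and returning it toward zero uses capacity that is also needed to regulate $s$.

For the margin, take $p_t=-s_t$, hold $v_t=w_{kN}^1$ throughout period $k$, and set $v_{2MN}=0$. This policy has relative slack $1/(16N+1)\ge\delta$ in both instances.

*The regret of one period.* Consider the $(y,v)$ subsystem alone on times $0,\dots,N-1$, under a causal linear policy. For $t\ge1$, define

$$
e_t=\max_{i=1,2}\max_{\mathbf w}|v_t-y_t^i|-1.
$$

For $b\ge0$, let $\varphi(b)$ be its least regret subject to the robust coordinate bounds, the robust constraint $|v_0-y_0^1|\le1/2$, and

$$
e_t\le1/N,\qquad \sum_{t=1}^{N-1}e_t\le b.
$$

Holding $v$ constant is feasible, and the minimum is attained by compactness. The regret and each $e_t$ are convex in the response. Hence $\varphi$ is convex and nonincreasing.

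Let $\alpha_t$ be the coefficient of $w_0^1$ in $v_t$. Then $\alpha_0\ge1/2$. For $t\ge1$, let $\zeta_1,\zeta_2$ be the coefficients of $w_t^1,w_t^2$ in $v_t$. Averaging over $i=1,2$ gives

$$
1+e_t\ge|\alpha_t-\alpha_{t-1}|+\tfrac12\sum_{i=1}^2\big(|\zeta_i-1|+|\zeta_i|\big)\ge|\alpha_t-\alpha_{t-1}|+1.
$$

Thus $e_t\ge0$. For $b\le1/2$, it also follows that

$$
\alpha_t\ge\alpha_t(b):=\tfrac12-\min\{b,t/N\}\ge0.
$$

Completing squares, the cost in excess of the clairvoyant cost is

$$
3\sum_{t=0}^{N-2}\Big(v_t+\frac{w_{t+1}^1+w_{t+1}^2}{3}\Big)^2+v_{N-1}^2.
$$

Put $\psi(b)=3\sum_{t=0}^{N-2}\alpha_t(b)^2+\alpha_{N-1}(b)^2$. A unit impulse in $w_0^1$ shows that $\varphi(b)\ge\psi(b)$. Conversely, the policy $v_t=\alpha_t(b)w_0^1$ is feasible. Its excess cost is at most

$$
\big(\sqrt{\psi(b)}\,|w_0^1|+\sqrt{2/3}\,\|\mathbf w_{t\ge1}\|\big)^2\le\big(\psi(b)+\tfrac23\big)\|\mathbf w\|^2.
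$$

Hence $\psi\le\varphi\le\psi+2/3$ on $[0,1/2]$.

The terms with $t\ge N/2$ give $\psi(1/4)-\psi(1/2)\ge N/32$. Therefore $\varphi(1/4)-\varphi(1/2)\ge N/64$. Using convexity and $\alpha_t(1/4)\ge1/4$, we obtain

$$
\varphi(b)-\varphi(b')\ge\frac N{16}(b'-b),\qquad \varphi(b')\ge\frac N{16},\qquad 0\le b\le b'\le\tfrac14. \tag{23}
$$

*Policies with full model knowledge.* We claim that

$$
\lambda^\star_{\rm tight}\le\varphi(1/8),\qquad \lambda^\star_{\rm loose}\le\varphi(1/8+3/M). \tag{24}
$$

Take $b=1/8$ or $b=1/8+3/M\le1/4$, respectively. Use a minimizer for $\varphi(b)$ in every period. Define $e_0=b-\sum_{t=1}^{N-1}e_t\ge0$, and extend $e_t$ periodically. Let

$$
\bar\sigma_0=1/8,\qquad \bar\sigma_{t+1}=\bar\sigma_t+e_t-\mu.
$$

A full period increases $\bar\sigma$ by $b-1/8\in[0,3/M]$. Partial increments within a period lie in $[-1/8,1/4]$. Hence $0\le\bar\sigma_t\le7$.

Set $\theta_t=\bar\sigma_{t+1}/(1+\bar\sigma_t)$ and $p_t=-(1-\theta_t)s_t$, with zero inputs at the final time. By induction,

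$$
|s_t|\le1+\bar\sigma_t,\qquad |p_t|\le1+\mu-e_t.
$$

Thus (22) and the coordinate bounds hold. For $b=1/8$, we also have $|s_{2MN}|\le9/8$.

Since $1-\theta_t=(1+\mu-e_t)/(1+\bar\sigma_t)$, we have $0\le\theta_t\le29/32$. The cost of the $(s,p)$ subsystem is therefore at most $2(32/3)^2\|\mathbf w^0\|^2\le(N/16)\|\mathbf w^0\|^2$.

Both the cost and the clairvoyant cost separate over this subsystem, the periods of $(y,v)$, and the final time. By the second inequality in (23), the total regret is at most $\varphi(b)$. This proves (24).

*Policies with limited preview.* Take any safe policy. Restrict its $(y,v)$ response to period $k$ and to the disturbances $(w^1,w^2)$ of that period. Let $b_k=\sum_{t=1}^{N-1}e_t$ for this restriction. Each separated part of the excess cost is nonnegative, so

$$
\operatorname{regret}(\mathbf K)\ge\varphi(b_k)\qquad\text{for every }k. \tag{25}
$$

Let $I$ collect the coordinates $w^0$, and put $\sigma_t=\|s_t\|_I$. Then $\sigma_0=1$ and $\sigma_{t+1}\ge\sigma_t+1-\|p_t\|_I$. By (21) and (22), $\|p_t\|_I\le1+\mu$ at the start of a period, and $\|p_t\|_I\le1+\mu-e_t$ at its other steps. Consequently

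$$
\sigma_{(k+1)N}\ge\sigma_{kN}+b_k-1/8. \tag{26}
$$

Since $L\le MN$, a design with preview $L$ has the same value of $\sigma_{MN}$ in both instances.

If $\sigma_{MN}\le3$, then (26) gives $b_k\le1/8+2/M$ for some $k<M$ in the loose instance. If $\sigma_{MN}>3$, then $\sigma_{2MN}\le2$ and (26) give $b_k\le1/8-1/M$ for some $k\ge M$ in the tight instance.

In either case, (23)–(25) yield an excess regret of at least $N/(16M)$. Since $M\le24L/N$ and $N\ge1/(18\delta)$,

$$
\frac N{16M}\ge\frac{N^2}{384L}\ge\frac{10^{-6}}{\delta^2L}.\qquad∎
$$

For fixed $\kappa\ge18$ and $\delta\le10^{-5}$, Theorems 5 and 7 determine the worst-case price of limited preview for linear policies. The preview needed for safety is $\Theta(1/\delta)$. Once $L$ exceeds a sufficiently large multiple of $1/\delta$, the optimal excess regret is $\Theta(1/(\delta^2L))$.

## 5. Conclusion

Under Assumptions 1 and 2, the global SDP for safe regret minimization can be replaced, to any accuracy, by independent programs whose size depends on neither the horizon nor the number of nodes. Averaging their nested restrictions gives an exactly safe controller, also over an infinite horizon. For a single system with a small margin, the loss has the optimal order in both the preview and the margin. For lattices, we have not determined whether the logarithm or the larger power of $1/\delta$ is necessary. Nonlinear policies and constraints that couple different sites also remain to be studied.
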